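# A converse to neural tensor contraction: neural quantum states in a generic basis are arithmetic circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An efficiently contractible tensor network is a compact neural quantum state, and it remains one after any change of the single-spin bases. We ask which other states have this property, and answer the question in the high-precision limit. Suppose an $N$-spin state can be approximated arbitrarily well by neural networks of size $m$ in each product basis from a set of positive measure. Then its overlap with product states, viewed as a polynomial, is a limit of arithmetic circuits of size $O(N^4m^4)$. The networks may have any depth and arbitrary real weights, and those of different bases may be unrelated. For softplus networks, a finite accuracy $2^{-\mathrm{poly}(m)}$ already yields an approximating circuit. Thus, up to polynomial overhead, a state has compact networks either in all product bases or in almost none, and in the first case logarithmic depth suffices. We also give an explicit state that is a single neuron in the computational basis and, unconditionally, needs exponentially large networks in almost every other product basis.

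---

***Introduction –*** A variational description of a many-body wave function replaces exponentially many amplitudes by a short program that computes them. Tensor network states (TNS) and neural quantum states (NQS) [1] are two leading choices of program, and they treat the underlying basis differently. A single-spin rotation can be absorbed into one tensor, so the cost of a TNS is the same in every product basis. A neural network is a function of the spin configuration in one basis, and offers no such rule.

Sharir, Shashua and Carleo [2] related the two families through arithmetic circuits (AC). A contraction scheme for a TNS is an AC, and they simulate any AC by a softplus network of comparable size. They also show that some NQS lie beyond the reach of matrix product states and PEPS. Their mapping applies equally to the rotated tensors, so it gives a compact network in *every* product basis.

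This cannot be expected of all NQS. Gao and Duan [3] showed that the cluster state is a compact restricted Boltzmann machine, whereas a particular local rotation of it is not, unless the polynomial hierarchy collapses. Basis dependence has since been examined for specific models and architectures [4–6]. A Fourier-analytic measure of a state has also been used to bound network sizes and to select a favorable basis [7]. These works compare particular bases or look for the best one. To our knowledge, it has not been asked which states are compact NQS regardless of the basis. The nonlinearities, together with the freedom to refit all weights in each basis, might make this class much larger than what circuits provide.

We show that at high precision they do not. Small networks in a positive fraction of the product bases force a small AC for the contraction of the state with arbitrary product vectors. The circuits that serve as an intermediate step in Ref. [2] therefore characterize the basis-independent NQS.

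***Preliminaries –*** Let $\Psi(\mathbf s)$, $\mathbf s\in\{0,1\}^N$, be a normalized state of $N$ qubits. A product basis is specified by $U=U_1\otimes\cdots\otimes U_N$, and the amplitudes in that basis are those of $U\Psi$. Sets of bases are measured by the Haar probability measure on $\mathrm U(2)^N$.

Attaching a row vector of variables $z_i=(z_{i,0},z_{i,1})$ to each physical leg gives the *contraction polynomial*
$$P_\Psi(z)=\sum_{\mathbf s}\Psi(\mathbf s)\prod_{i=1}^N z_{i,s_i},\qquad P_{U\Psi}(z)=P_\Psi(z_1U_1,\dots,z_NU_N).\tag{1}$$
An AC has variables and constants at its leaves, and products and complex weighted sums at its other nodes. Its size is its number of nodes plus edges. Any contraction order for a TNS is an AC for $P_\Psi$, though an AC need not arise in this way.

The *contraction cost* $C(\Psi)$ is the least $S$ such that $P_\Psi$ is a coefficientwise limit of polynomials computed by AC of size at most $S$. This is the border complexity of algebraic complexity theory [8]. We write $\|Q\|_1$ for the sum of the moduli of the coefficients of a polynomial $Q$.

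A neural network is a directed acyclic graph with inputs $s_1,\dots,s_N$. Each hidden node applies an activation $\sigma$ to a real affine combination of its predecessors, and the output nodes are affine. The size $m\ge N$ again counts nodes plus edges. The outputs come in pairs $(g_k,\varphi_k)$, called *heads*, and represent
$$F(\mathbf s)=\sum_k \exp\big(g_k(\mathbf s)+\mathrm i\,\varphi_k(\mathbf s)\big).\tag{2}$$
The NQS of Ref. [2] has one head. Our lower bounds allow any number of heads, and our upper bounds use at most two.

We call $\sigma$ *tame* if it is real analytic on $\mathbb R$, is not affine, and is definable in an o-minimal structure that also defines $\exp$ and $\sin|_{[0,1]}$ (see App. A). Examples are $\mathrm{softplus}(x)=\ln(1+e^x)$, the sigmoid, $\tanh$, $\ln\cosh$ and GELU. A ReLU network is a limit of softplus networks on the same graph, so the lower bounds cover it too.

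***Main Results –*** We first fix the notion of approximation. An *$(m,\Lambda,\epsilon)$-network for $\Psi$* is a network of size at most $m$ with
$$\|F-\Psi\|_2\le\epsilon,\qquad |\varphi_k(\mathbf s)|\le\Lambda\quad\text{for all }k,\mathbf s .$$
Depth and weights are unrestricted. This requirement is weaker than that of Ref. [2]: a network within $\epsilon\le 1/2$ of the principal value of $\log\Psi$ on every configuration is an $(m,4,2\epsilon)$-network. Some bound on the phases is needed to exclude a degenerate encoding (the claims are proved in App. C).

**Claim 1.** *If the phases are unrestricted, every state is a limit of two-head softplus networks with one hidden node.*

With any finite bound, we obtain a converse to the mapping of Ref. [2].

**Theorem 1.** *For every tame $\sigma$, every $m$ and every $\Lambda\ge4$, there is a finite $K=K(\sigma,m,\Lambda)$ with the following property. Let $\Psi$ be an $N$-qubit state and $\epsilon>0$. Suppose $U\Psi$ has an $(m,\Lambda,\epsilon)$-network for all $U$ in a set of measure $\mu>0$. Then an AC of size $O(N^4m^4)$ computes a polynomial $Q$ of degree at most $N$ with*
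$$\|Q-P_\Psi\|_1\le K\mu^{-N^2}\epsilon .$$
*The constant in the size bound is absolute. For softplus one can take $K=\Lambda^{m^{O(1)}}$.*

For example, for softplus with $\Lambda,1/\mu\le2^m$, a network error $2^{-m^{O(1)}}$ suffices for a circuit error $2^{-m}$.

The difficulty is that each network is correct at only $2^N$ isolated points, and its weights may be an arbitrarily hard function of the basis. The proof, given in App. D, replaces them by weights that are easy to compute locally. We rotate the spins one at a time and require consecutive networks to be consistent with the rotation between them. This gives exponentially many constraints, each of them cheap. At a suitable extremal solution only polynomially many are tight, and these determine the weights as an implicit function of the rotation angles. A small AC computes the Taylor series of that function to order $N$, which is all that is needed to recover $P_\Psi$.

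To state the limiting form, define the *neural size* $\nu(\Psi)$ as the least $m$ for which there is a $\Lambda$ such that $\Psi$ has an $(m,\Lambda,\epsilon)$-network for every $\epsilon>0$. Exact representations are a special case. The remaining results are proved in App. E.

**Theorem 2.** *For every tame $\sigma$ and every $N$-qubit state $\Psi$:*

1. *For every $U$, $\nu(U\Psi)=O(C(\Psi)+N)$. Arbitrary accuracy is also reached at depth $O(\log 2N)$ and size $(C(\Psi)+N)^{O(1)}$.*
2. *For almost every $U$, $\nu(U\Psi)=\Omega\big(C(\Psi)^{1/4}/N\big)$.*

Part 1 follows from known simulation and depth-reduction techniques. Part 2 is the new direction. Together they give the following characterization.

**Corollary 1.** *For a sequence of $N$-qubit states $\Psi_N$, the following are equivalent.*

- *(a) For some tame activation, $\nu(U\Psi_N)\le\mathrm{poly}(N)$ on a set of bases of positive measure, however small.*
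- *(b) For every tame activation and in every product basis, $\Psi_N$ is approximated arbitrarily well by networks of size $\mathrm{poly}(N)$ and depth $O(\log N)$, with $\Lambda=4$.*
- *(c) $C(\Psi_N)\le\mathrm{poly}(N)$.*

Logarithmic depth, obtained in Ref. [2] for matrix product states, is thus enough for every basis-independent NQS. States outside this class can be very simple.

**Corollary 2.** *The one-neuron state*
$$\Psi(\mathbf s)\propto\exp\Big[\tfrac12\,\mathrm{softplus}\Big(\sum_{i=1}^N2^{-i}s_i\Big)\Big]$$
*satisfies $\nu(U\Psi)=\Omega(2^{N/8}/N)$ for every tame activation and almost every $U$.*

This bound uses no complexity assumption and holds at every depth. With an assumption, the same phenomenon occurs for a gapped ground state.

**Corollary 3.** *If the cluster states on the $\ell\times\ell$ square lattices satisfy condition (a), then the permanent has polynomial border complexity, that is, $\mathsf{VNP}\subseteq\overline{\mathsf{VP}}$.*

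The cluster state has neural size $O(N)$ in the computational basis. Corollary 3 extends the obstruction of Ref. [3], under an algebraic assumption, from a designed basis to almost every basis and to deep networks with arbitrary real weights.

Finally, there is a reason why Theorem 1 needs exponentially small errors.

**Claim 2.** *Let $f:\{0,1\}^n\to\{0,1\}$ have a Boolean circuit of size at most $N=nk$, and let*
$$\Psi_f=2^{-n/2}\sum_x(-1)^{f(x)}\bigotimes_{b=1}^n|x_b\rangle^{\otimes k}.$$
*On a set of bases of measure at least $1-n(\pi/4)^{k/2}$, the state $U\Psi_f$ has a softplus $(m,\Lambda,\epsilon)$-network with $m,\Lambda=O(N)$ and $\epsilon=2n(\pi/4)^{k/4}$.*

Suppose Theorem 1 held for softplus with $K\le\exp(m^{1-\gamma})$, for some $\gamma>0$, when $\Lambda=O(m)$. Suppose even that $Q$ only had to be accurate on basis configurations. Taking $k$ to be a large power of $n$, the sign of $\mathrm{Re}\,Q$ would determine $f$. Depth reduction [9] would then turn every polynomial-size Boolean circuit into a polynomial-size network of logarithmic depth, a real-number analogue of $\mathsf P=\mathsf{NC}$.

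***Discussion –*** At high precision, the size of an NQS in a generic product basis is polynomially equivalent to the cost of contracting the state with product vectors. Any superpolynomial advantage of neural networks over such contraction is confined to a null set of bases. Corollary 2 shows that on this null set the advantage can be exponential.

The results have three limitations. They assert that circuits exist and do not give an algorithm for finding them. They are stated for qubits. They also concern exponentially small or vanishing errors, and give no lower bound at a fixed infidelity. Claim 2 indicates that at moderate accuracy, states that record classical data redundantly can use the full sequential power of a deep network in most bases. Describing that regime remains open, as does the fermionic version of Theorem 1, in which orbital rotations replace spin rotations.

## Appendix A: Introduction to Tame Functions and Circuit Depth

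Besides textbook analysis and algebra, the two theorems rely on three published results.

**Uniform finiteness** [10]. A structure on the real field is o-minimal if each definable subset of $\mathbb R$ is a finite union of points and intervals. Definable functions are closed under arithmetic, composition and differentiation. For every definable family of sets there is a finite $\kappa$ such that each discrete member of the family has at most $\kappa$ points.

The structure generated by $\exp$ and the restricted analytic functions is o-minimal [11], and remains so when $\mathrm{erf}$ is added [12]. This covers the activations listed above. By the addition formulas, $\sin|_{[0,1]}$ defines sine and cosine on every bounded interval.

**Khovanskii's bound** [13]. Consider $\ell$ equations in $x\in\mathbb R^\ell$. Suppose each is a polynomial of degree at most $\delta$ in $x$, in some exponentials $e^{\langle a,x\rangle}$, and in some pairs $\sin\langle b,x\rangle,\cos\langle b,x\rangle$, with $\omega$ linear forms in total. In the region where all $|\langle b,x\rangle|<\pi/2$, the number of solutions with nonsingular Jacobian is at most
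$$2^{\omega^2}\delta^\ell(\ell\delta+\omega+1)^\omega .$$

**Depth reduction** [9, 14]. If $Q$ has an AC of size $S$, then its part of degree at most $N$ has an AC of size $(SN)^{O(1)}$ and depth $O(\log2N)$, with binary products and sums of unbounded fan-in.

## Appendix B: Related Works on Extracting Circuits from Analytic Computations

Removing a non-polynomial gate by truncating its Taylor series goes back to Strassen [14]. The idea has been applied to smooth networks [15] and to circuits with $\exp$ and $\ln$ gates [16]. It requires one computation that is correct on an open set of inputs. Here each network has a finite input set, and the continuous variable, the basis, enters only through weights that we do not control. Our contribution is the construction of a single analytic computation out of these unrelated networks.

Several ingredients of that construction are classical:

- Lemma 1 is a Sidorenko-type inequality for paths [17].
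- Generic nondegeneracy of optimality conditions, used in Lemma 2, is the subject of Ref. [18].
- Sard's theorem and Khovanskii's bound were combined in Ref. [19] to bound the VC dimension of networks.
- Bounding derivatives by counting level sets is standard in tame geometry [20].
- Perturbing a degenerate equation and then lifting its root to a power series underlies Bürgisser's theorem on factors [8].

The counting argument for Corollary 2 is that of Ref. [21], and the multiplication gadget for Theorem 2 is essentially that of Ref. [22].

## Appendix C: Proofs of Claims on the Phase Range and the Precision

### 1. Proof of Claim 1

Let $v(\mathbf s)=\mathrm{softplus}(\sum_i2^{-i}s_i)$. Its values are $\ln(1+\zeta^j)$ for $0\le j<2^N$, where $\zeta=\exp(2^{-N})$ is transcendental. We use the following observation.

$(\ast)$ For $j\ge1$, the number $e^{\mathrm i\pi/j}$ is a simple root of $1+X^j$, and is not a root of $1+X^{j'}$ for $0\le j'<j$.

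Hence the numbers $1+\zeta^j$ are multiplicatively independent, and the values of $v$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the line $\{tv:t\in\mathbb R\}$ is dense in $(\mathbb R/2\pi\mathbb Z)^{2^N}$. Every amplitude is a sum of two complex numbers of modulus one. Therefore $e^{\mathrm it_1v}+e^{\mathrm it_2v}$ comes arbitrarily close to $\Psi$. ∎

### 2. Proof of Claim 2

For block $b$, let $A_b(\mathbf t,x)=\prod_{l=1}^kU_{b,l}[t_l,x]$, which is a $2^k\times2$ isometry. Then $U\Psi_f=(\bigotimes_bA_b)\phi$, where $\phi(x)=2^{-n/2}(-1)^{f(x)}$.

Let $\hat x_b(\mathbf t)$ be the $x$ that maximizes $|A_b(\mathbf t,x)|$, with ties resolved as $0$. Let $\tilde A_b$ retain only that entry in each row. Its columns have disjoint supports, so $\|\tilde A_b\|\le1$. Moreover,
$$\|A_b-\tilde A_b\|^2\le\sum_{\mathbf t}|A_b(\mathbf t,0)A_b(\mathbf t,1)|=\prod_l2\,\big|U_{b,l}[0,0]\,U_{b,l}[0,1]\big| .$$
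Since $|U_{b,l}[0,0]|^2$ is uniform on $[0,1]$, the right side has mean $(\pi/4)^k$. By Markov's inequality, outside a set of measure $n(\pi/4)^{k/2}$ all blocks satisfy $\|A_b-\tilde A_b\|\le(\pi/4)^{k/4}$. In that case $F=(\bigotimes_b\tilde A_b)\phi$ is within $n(\pi/4)^{k/4}$ of $U\Psi_f$.

Almost surely all matrix entries are nonzero, and
$$\log F(\mathbf s)=-\tfrac n2\ln2+\mathrm i\pi f(\hat x)+\sum_b\log A_b(\mathbf s_b,\hat x_b).$$
We take principal logarithms entry by entry. Then $\log A_b(\cdot,x)$ is affine in the spins, and the total phase is at most $\pi(N+1)$ in modulus.

Each $\hat x_b$ is a threshold of an affine function on a finite set, so two ReLUs compute it. Each Boolean gate takes $O(1)$ ReLUs. For a bit $y$ and $|u|\le T$,
$$yu=\mathrm{ReLU}(u+Ty-T)-\mathrm{ReLU}(-u+Ty-T),$$
which selects between the two affine functions of a block. Thus $F$ is a ReLU network of size $O(N)$. Replacing ReLU by a sufficiently sharp softplus proves the claim. ∎

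## Appendix D: Proof of Theorem 1

### 1. Proof Sketch

We find a starting basis from which many sequences of single-spin rotations pass only through bases that have good networks (Sec. 2). We express the correctness of these networks by inequalities that each involve at most three amplitudes, and select a solution determined by few of them (Sec. 3). On such solutions the error in one final amplitude is small. Tameness limits how often this error can oscillate (Sec. 4), so at some point its derivatives up to order $N$ are also small (Sec. 5). We expand about that point with an AC (Sec. 6).

We may assume $\epsilon<1$. Otherwise $Q=0$ works, since $\|P_\Psi\|_1\le2^{N/2}$.

All networks of size at most $m$ fit into one architecture, with $m$ ordered hidden nodes, $m$ heads and all forward edges. Missing edges receive weight zero, and missing heads are created by splitting one head into equal parts. This architecture has $M=O(m^2)$ parameters. For $w\in\mathbb R^M$, write $F(w)\in\mathbb C^{2^N}$ for its state and $\varphi_{k,\mathbf s}(w)$ for its phases.

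Each amplitude $F_{\mathbf s}(w)$ and each phase is analytic in $w$. By backpropagation, it and its gradient are computed with $O(m^2)$ arithmetic operations and $O(m)$ applications of $\sigma,\sigma',\exp,\sin,\cos$.

### 2. A Path of Good Bases

Let $B$ be the set of $U$ for which some $w$ satisfies $\|F(w)-U\Psi\|_2\le\epsilon$ and $|\varphi_{k,\mathbf s}(w)|\le\Lambda$ for all $k,\mathbf s$. It is a countable union of compact sets, and has measure $\mu_0\ge\mu$. Let $R_i(\tau)$ act on spin $i$ as
$$\begin{pmatrix}\cos\tau&\sin\tau\\-\sin\tau&\cos\tau\end{pmatrix}.$$
Give $\Theta=(-\pi,\pi)^N$ its uniform probability measure. For a basis $V$ and $\theta\in\Theta$, set $V^{(0)}=V$ and $V^{(i)}=R_i(\theta_i)V^{(i-1)}$.

**Lemma 1.** *For some $V$, the set $G=\{\theta:V^{(1)},\dots,V^{(N)}\in B\}$ has measure at least $\mu^N$.*

*Proof.* Let $E_if(U)$ be the average of $f(R_i(\tau)U)$ over $\tau$. This is a conditional expectation for the Haar measure. Put $d_i=E_i\mathbf 1_B$, which is positive almost everywhere on $B$. The Markov kernel $f\mapsto E_i(\mathbf 1_Bf)/d_i$ preserves the uniform measure on $B$, because
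$$\int\mathbf 1_B\,E_i(\mathbf 1_Bf)/d_i=\int E_i(\mathbf 1_Bf)=\int\mathbf 1_Bf .$$
Take $W_1$ uniform on $B$, and obtain $W_i$ from $W_{i-1}$ by the $i$-th kernel. Every $W_i$ is then uniform on $B$. For Haar-random $V$, the mean measure of $G$ is
$$\mu_0\,\mathbb E\prod_{i=2}^Nd_i(W_{i-1})\ \ge\ \mu_0\exp\Big(\sum_{i=2}^N\frac1{\mu_0}\int d_i\ln d_i\Big)\ \ge\ \mu_0^N .$$
The first inequality is Jensen's for $\exp$, together with $\int\mathbf 1_B\ln d_i=\int d_i\ln d_i$. The second is Jensen's for $x\ln x$, together with $\int d_i=\mu_0$. ∎

Fix such a $V$.

### 3. Reduction to Polynomially Many Constraints

Introduce one parameter vector for each step of the path, $\mathbf w=(w_1,\dots,w_N)\in\mathbb R^d$, where $d=NM$. Let the symbol $F(w_0)$ denote the constant vector $V\Psi$, and define the residuals
$$r_i(\theta,\mathbf w)=F(w_i)-R_i(\theta_i)F(w_{i-1}),\qquad i=1,\dots,N.$$
Each entry $r_{i,\mathbf s}$ involves at most three amplitudes. Let $(e_j)_{j\in\mathcal J}$ list the real functions
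$$\pm\mathrm{Re}\,r_{i,\mathbf s},\qquad\pm\mathrm{Im}\,r_{i,\mathbf s},\qquad\pm\varphi_{k,\mathbf s}(w_i)-\Lambda ,$$
so that $|\mathcal J|=N2^N(4+2m)$. For every $\theta\in G$, some $\mathbf w$ satisfies $e_j\le2\epsilon$ for all $j$.

Conversely, define the error in the final all-zero amplitude,
$$h(\theta,\mathbf w)=F_{\mathbf 0}(w_N)-p(\theta),\qquad p(\theta)=(V^{(N)}\Psi)(\mathbf 0).$$
If all $e_j\le3\epsilon$, then $\|r_i\|_2\le5\cdot2^{N/2}\epsilon$. The rotations are unitary, so these errors add along the path, and
$$|h|\le\beta:=5N2^{N/2}\epsilon,\qquad|\varphi_{k,\mathbf s}(w_i)|<2\Lambda .\tag{D1}$$

For $J\subseteq\mathcal J$ and $y=(\mathbf w,\lambda)\in\mathbb R^d\times\mathbb R^J$, put
$$\Phi_J(\theta,y)=\Big(\mathbf w+\sum_{j\in J}\lambda_j\nabla_{\mathbf w}e_j,\ (e_j)_{j\in J}\Big).$$
Given $a\in\mathbb R^d$ and $c\in(2\epsilon,3\epsilon)^{\mathcal J}$, let $Z_J$ be the set of $(\theta,y)$ with $\theta\in\Theta$ and
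$$\Phi_J(\theta,y)=(a,c_J),\qquad\det\partial_y\Phi_J\ne0,\qquad|\varphi_{k,\mathbf s}(w_i)|<2\Lambda\ \text{ for all }i,k,\mathbf s.$$
By the implicit function theorem, $Z_J$ is an analytic manifold on which $\theta$ is a system of local coordinates.

**Lemma 2.** *There are $a$ and $c$ such that, for almost every $\theta\in G$, some $Z_J$ with $|J|\le d$ contains a point $(\theta,y)$ at which $|h|\le\beta$.*

*Proof.* Fix $\theta$. By Sard's theorem, almost every $(a,c)$ has the following two properties for all $J$:

- $c_J$ is a regular value of $\mathbf w\mapsto(e_j)_{j\in J}$.
- $(a,c_J)$ is a regular value of $\Phi_J(\theta,\cdot)$.

The exceptional triples $(\theta,a,c)$ form a countable union of compact sets. By Fubini's theorem, we can therefore fix $(a,c)$ so that both properties hold for almost every $\theta$.

For such a $\theta\in G$, the set $\{\mathbf w:e_j\le c_j\text{ for all }j\in\mathcal J\}$ is closed and nonempty. Choose a point $\mathbf w$ of it nearest to $a$, and let $J=\{j:e_j=c_j\}$. By the first property, the gradients $\nabla_{\mathbf w}e_j$, $j\in J$, are independent. Hence $|J|\le d$.

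The other inequalities are strict, so $\mathbf w$ locally minimizes $\frac12\|\mathbf w-a\|^2$ on the manifold $\{e_j=c_j:j\in J\}$. Lagrange's rule gives $\lambda$ with $\Phi_J=(a,c_J)$. The Jacobian is nonsingular by the second property. The remaining conditions follow from (D1). ∎

Fix these $a$ and $c$. The set $J$ may vary with $\theta$, and $Z_J$ may have other branches on which $h$ is large. The next two sections allow for both possibilities.

### 4. Counting Oscillations

Let $D_i$ denote differentiation with respect to $\theta_i$ along $Z_J$. A *test* is a triple $(J,i,f)$, where $|J|\le d$, $1\le i\le N$, and $f$ is the real or imaginary part of $D^\alpha h$ on $Z_J$ for a multi-index with $|\alpha|<N$. The number of tests is at most
$$T=2N\,4^N(|\mathcal J|+1)^d=2^{m^{O(1)}} .$$
Fixing the angles other than $\theta_i$ cuts out a one-dimensional submanifold $\Gamma\subseteq Z_J$.

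**Lemma 3.** *There is $\kappa=\kappa(\sigma,m,\Lambda)\ge1$ such that, for every test, every such $\Gamma$ and every $t\in\mathbb R$, at most $\kappa$ points of $\Gamma$ satisfy $f=t$ and $D_if\ne0$. For softplus, one can take $\kappa=\Lambda^{m^{O(1)}}$.*

*Proof.* The points in question are isolated. They form a definable family whose parameters are $V\Psi$, $a$, $c$, $t$ and the fixed angles, since sine and cosine are needed only on $[-2\Lambda,2\Lambda]$. There are finitely many tests and finitely many $N\le m$. Uniform finiteness gives $\kappa$, which in particular does not depend on $\Psi$ or $\epsilon$.

For softplus we apply Khovanskii's bound. The functions $h$ and $e_j$, $j\in J$, involve at most $3d+1$ evaluations of the network. For each evaluation, introduce new unknowns for the input $u$ and output $v$ of every hidden node, and for the head outputs $g,\varphi$. Impose the polynomial equations that define $u,g,\varphi$ from the weights and the earlier nodes, together with $e^v=1+e^u$. These auxiliary equations determine the new unknowns uniquely. Their Jacobian in those unknowns is triangular and nonsingular.

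Below, a *polynomial* means a polynomial in $y$, the new unknowns, and the functions
$$e^u,\quad e^v,\quad e^{u-v},\quad e^g,\quad\sin\varphi,\quad\cos\varphi,\quad\sin\theta_l,\quad\cos\theta_l .$$
The functions $e_j$ and $h$ are polynomials of degree $O(N)$. The number of their terms is irrelevant.

We have $\mathrm{softplus}'(u)=e^{u-v}$. By the chain rule, differentiation with respect to a coordinate of $(\theta,y)$ therefore maps polynomials to polynomials and raises the degree by $O(m)$. Thus $\Phi_J$, its first derivatives, and $\Delta=\det\partial_y\Phi_J$ have degree $m^{O(1)}$. By Cramer's rule, $\Delta D_l$ maps polynomials to polynomials and raises the degree by $m^{O(1)}$. The identity
$$D_l\frac H{\Delta^{2q}}=\frac{\Delta\,(\Delta D_lH)-2qH\,(\Delta D_l\Delta)}{\Delta^{2q+2}}$$
then shows by induction that $f=H/\Delta^{2|\alpha|}$, for a real polynomial $H$ of degree $m^{O(1)}$.

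Consider the square system consisting of the auxiliary equations, $\Phi_J=(a,c_J)$, and $H-t\Delta^{2|\alpha|}=0$. Its unknowns are $\theta_i$, $y$ and the auxiliary ones. Each point being counted gives a solution. This solution is nonsingular: the common kernel of the differentials of all but the last equation is the tangent line to $\Gamma$, and along that line the last equation has derivative $\Delta^{2|\alpha|}D_if\neq0$.

The system has $m^{O(1)}$ angular unknowns. Each ranges over an interval covered by at most $2\Lambda$ open intervals of length $\pi$. On each of the resulting $\Lambda^{m^{O(1)}}$ boxes, shift the angles to the origin and apply Khovanskii's bound with $\ell,\delta,\omega=m^{O(1)}$. The total is $\Lambda^{m^{O(1)}}$. ∎

### 5. Estimating the Derivatives of the Error

Set $L=T\kappa\mu^{-N}$.

**Lemma 4.** *There are $J$ with $|J|\le d$ and a point $(\theta^*,y^*)\in Z_J$ at which $|D^\alpha h|\le2\beta L^N$ for all $|\alpha|\le N$.*

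*Proof.* Fix a test with multi-index $\alpha$, and put $b=\beta L^{|\alpha|}$. Let $X\subseteq Z_J$ be the set where $|f|\le b$ and $|D_if|>bL$. On each curve $\Gamma$, the one-dimensional area formula and Lemma 3 give
$$bL\int_{X\cap\Gamma}|d\theta_i|\le\int_{X\cap\Gamma}|df|=\int_{-b}^b\#\{X\cap\Gamma\cap f^{-1}(t)\}\,dt\le2b\kappa .$$
The projection of $X$ to $\Theta$ is a countable union of compact sets. It meets each line in direction $i$ in length at most $2\kappa/L$, so it has measure at most $\kappa/(\pi L)$. The union of these projections over all tests has measure at most $\mu^N/\pi$.

By Lemmas 1 and 2, some $\theta^*$ outside this union lies under a point $(\theta^*,y^*)\in Z_J$ with $|J|\le d$ and $|h|\le\beta$. This point belongs to none of the sets $X$. By induction on $|\alpha|$, the real and imaginary parts of $D^\alpha h$ there have modulus at most $\beta L^{|\alpha|}$ for all $|\alpha|\le N$. ∎

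### 6. Building the Circuit

Let $y(\theta)$ be the analytic branch of $Z_J$ through $(\theta^*,y^*)$, and let $U^*$ be $V^{(N)}$ at $\theta^*$. Near $z_i=(1,0)$, use polar coordinates
$$z_i=(1+\xi_i,\ x_i)=\rho_i(\cos\tau_i,\sin\tau_i).$$
Here $\rho_i$ and $\tau_i$ are fixed convergent power series in $(\xi_i,x_i)$, with constant terms $1$ and $0$. Since $R_i(\theta_i^*+\tau_i)=R_i(\tau_i)R_i(\theta_i^*)$,
$$\Big(\prod_i\rho_i\Big)\,p(\theta^*+\tau)=P_{U^*\Psi}(z).\tag{D2}$$
Define $Q_0(\xi,x)$ to be the Taylor polynomial of degree $N$ of
$$\Big(\prod_i\rho_i\Big)\,F_{\mathbf 0}\big(w_N(\theta^*+\tau)\big).$$

*Accuracy.* The right side of (D2) has degree at most $N$. Hence $Q_0-P_{U^*\Psi}$ is the degree-$N$ Taylor polynomial of $(\prod_i\rho_i)\,h$ along the branch.

For $0<\eta<1$, consider the submultiplicative norm on power series that sums the moduli of the coefficients, with weight $\eta^q$ in degree $q$. For a small absolute constant $\eta$, each $\tau_i$ has norm at most $1$ and each $\rho_i$ has norm at most $2$. Only the terms $D^\alpha h\,\tau^\alpha/\alpha!$ with $|\alpha|\le N$ contribute, and there are at most $4^N$ of them. In the variables $(\xi,x)$, Lemma 4 gives
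$$\|Q_0-P_{U^*\Psi}\|_1\le\eta^{-N}\,2^N\,4^N\cdot2\beta L^N .$$

Obtain $Q(z)$ by substituting $(1+\xi_i,x_i)=z_i(U_i^*)^{-1}$ in $Q_0$. By (1), the same substitution turns $P_{U^*\Psi}$ into $P_\Psi$. Each variable is replaced by an affine form of norm at most $3$, so
$$\|Q-P_\Psi\|_1\le10N2^{N/2}\,(24T\kappa/\eta)^N\,\mu^{-N^2}\epsilon .$$
Let $K$ be the maximum of the prefactor of $\mu^{-N^2}\epsilon$ over $N\le m$. For softplus, $K=\Lambda^{m^{O(1)}}$.

*Size.* Represent a power series in $(\xi,x)$ by $N+1$ circuit nodes that hold its homogeneous parts of degrees $0,\dots,N$. A linear combination of two series costs $O(N)$, and a product costs $O(N^2)$.

Applying a univariate analytic function to a series $u$ costs $O(N^3)$. To this order the result is a polynomial of degree $N$ in $u-u(0)$. Its coefficients are numbers, which we build into the circuit.

Let $A=\partial_y\Phi_J(\theta^*,y^*)$, an invertible constant matrix. Starting from $y^{(0)}=y^*$, iterate
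$$y^{(q+1)}=y^{(q)}-A^{-1}\big[\Phi_J(\theta^*+\tau,\,y^{(q)})-(a,c_J)\big].$$
Write $y=y(\theta^*+\tau)$ for the true branch. If $y^{(q)}$ has constant term $y^*$, the bracket equals $(A+A')(y^{(q)}-y)$, where $A'$ is a matrix of series without constant terms. By induction, $y^{(q)}-y$ has no terms of degree at most $q$. So $N$ iterations determine $y$ to the required order.

One iteration evaluates at most $d=O(Nm^2)$ constraints and their gradients. This takes $O(Nm^4)$ arithmetic operations on series and $O(Nm^3)$ univariate functions. Multiplication by $A^{-1}$ takes $O(N^2m^4)$ linear operations. Since $N\le m$, the iteration costs
$$O(Nm^4\cdot N^2+Nm^3\cdot N^3+N^2m^4\cdot N)=O(N^3m^4).$$
The only amplitudes of $V\Psi$ that occur are the at most $2d$ appearing in these constraints, and they are constants of the circuit. The function $p$ is never evaluated.

The $N$ iterations cost $O(N^4m^4)$. This dominates the cost of the polar coordinates, the final amplitude and the affine substitution, which completes the proof of Theorem 1. ∎

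## Appendix E: Proofs of Theorem 2 and the Corollaries

### 1. Proof of Theorem 2 and Corollary 1

*Part 1.* Take an AC of size at most $C(\Psi)$ whose polynomial is close to $P_\Psi$. Substitute for $z_i$ the row $s_i$ of $U_i$, which is an affine function of $s_i$. The output then approximates $(U\Psi)(\mathbf s)$. Make all products binary and separate real and imaginary parts, at a constant-factor cost in size.

Since $\sigma$ is not affine, there are points with $\sigma'(b_1)\ne0$ and $\sigma''(b_2)\ne0$. As $\delta\to0$, uniformly on bounded sets,
$$\frac{\sigma(b_1+\delta x)-\sigma(b_1)}{\delta\,\sigma'(b_1)}\to x,\qquad\frac{\sigma(b_2+\delta x)+\sigma(b_2-\delta x)-2\sigma(b_2)}{\delta^2\,\sigma''(b_2)}\to x^2 .$$
Use the first gadget after each weighted sum. Use the second for each product, through $4xy=(x+y)^2-(x-y)^2$. Every circuit value is then approximated by an affine combination of $O(1)$ network nodes, and size and depth change by constant factors.

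This yields a network of size $O(C(\Psi)+N)$ with two real outputs such that $f_1+\mathrm if_2$ is arbitrarily close to $U\Psi$. Finally, as $\delta'\downarrow0$,
$$\exp\big(\delta'f_1-\ln\delta'+\mathrm i\delta'f_2\big)+\exp\big(-\ln\delta'+\mathrm i\pi\big)\to f_1+\mathrm if_2 .$$
This has the form (2), with two heads and eventually with $\Lambda=4$. For the depth bound, first apply depth reduction to the approximating AC. Discarding degrees above $N$ does not affect convergence to $P_\Psi$.

*Part 2.* The set of $U$ for which $U\Psi$ has an $(m,\Lambda,\epsilon)$-network is a countable union of compact sets, so the sets below are measurable. Let $m$ be the least integer such that $\{U:\nu(U\Psi)\le m\}$ has positive measure. Then $\nu(U\Psi)\ge m$ almost everywhere.

By countable additivity, there are an integer $\Lambda\ge4$ and a set of measure $\mu>0$ on which $(m,\Lambda,\epsilon)$-networks exist for every $\epsilon$. Letting $\epsilon\to0$ in Theorem 1 gives $C(\Psi)=O(N^4m^4)$.

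In Corollary 1, Part 2 gives (a)⇒(c), Part 1 gives (c)⇒(b), and (b)⇒(a) is immediate. ∎

### 2. Proof of Corollary 2

Normalization changes $C$ by $O(1)$, so we work with the amplitudes $\sqrt{1+\zeta^j}$, $0\le j<2^N$, where $\zeta=\exp(2^{-N})$. By $(\ast)$ in App. C, and because $2$ is not a square in $\mathbb Q(\zeta)$, no nonempty product of distinct factors $1+\zeta^j$ is a square in that field. By Kummer theory, the $2^{2^N}$ products of subsets of the amplitudes are linearly independent over $\mathbb Q(\zeta)$, and hence over $\mathbb Q$.

Suppose the contraction polynomial is a limit of AC of size at most $S$. There are finitely many such circuit graphs, so we may assume that the graph is fixed. Each of the $2^N$ coefficients corresponding to amplitudes is then an integer polynomial, of degree at most $2^S$, in at most $S$ circuit constants.

The products of subsets of these polynomials have degree at most $2^{N+S}$. They therefore lie in a rational vector space of dimension at most $2^{S(N+S+1)}$. If $S(N+S+1)<2^N$, they satisfy a nontrivial rational linear relation. This relation holds for all values of the constants, so it passes to the limit and contradicts the independence above.

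Hence $C(\Psi)=\Omega(2^{N/2})$, and Theorem 2 gives the result. ∎

### 3. Proof of Corollary 3

Let $\Pi_n$ be the unnormalized sum of all $n\times n$ permutation matrices, viewed as basis states of $n^2$ qubits. Substituting $z_{ij}=(1,X_{ij})$ in $P_{\Pi_n}$ gives the permanent of $X$. Up to a nonzero scalar, $\Pi_n$ is produced by a polynomial-size quantum circuit followed by projections of ancillas. The circuit prepares the uniform superposition, reversibly tests for a permutation matrix, and uncomputes its workspace. The test bit is then projected on $1$.

We use the universality of the cluster state [23]. The output of any polynomial-size quantum circuit is obtained, up to single-qubit unitaries and a nonzero scalar, from a polynomial-size square-lattice cluster state by projecting all other qubits on a product state.

In the contraction polynomial, such a projection substitutes constants for variables, and a single-qubit unitary is a linear substitution. The border complexity of the $n\times n$ permanent is therefore at most $C(\Psi_\ell)+O(\ell^2)$, where $\Psi_\ell$ is the $\ell\times\ell$ cluster state and $\ell=\mathrm{poly}(n)$. Under condition (a), this is polynomial in $n$ by Corollary 1. ∎
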